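\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OT}{\mathrm{OT}^{\epsilon}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Joint}{\mathrm{Joint}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ep}{\epsilon}

\title{Finite-dimensionality of entropic Wasserstein barycenters\\
and optimal lossy reproductions on Hilbert space}
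\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work describes the entropic 2-Wasserstein barycenters of arbitrary
probability measures with finite second moment on an infinite-dimensional
Hilbert space. For a single measure, these are the optimal reproduction
distributions of rate-distortion theory. We first prove that barycenters always
exist and are always {\it finite-dimensional}: in a ball of fixed radius around
each of its points, the support lies on a real-analytic manifold of finite
dimension. The mean of this dimension is bounded explicitly by the covariance
spectrum of the inputs. This extends Kolmogorov's reverse water-filling theorem
from Gaussian processes to all second-order processes, with curved manifolds in
place of subspaces. We then give a non-asymptotic form of the result, valid at
all scales. For a single measure with given covariance, we show that the
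Gaussian measure maximizes the dimension integrated over the regularization
parameter. For bounded inputs the support embeds almost isometrically in a
Euclidean space, and accuracy $\delta$ is reached with a number of atoms that
is polylogarithmic in $1/\delta$. For Gaussian inputs we obtain a Gaussian
barycenter of finite rank, which settles an existence question left open by
Minh.
\end{abstract}

\section{Introduction}

The subject of this work is the barycenter problem for the entropic
$2$-Wasserstein distance on an infinite-dimensional Hilbert space, for input
measures that need not be Gaussian. The problem belongs to two fields. In
optimal transport it is a regularization of the Wasserstein barycenter problem
\cite{AC}, and its bias has been examined in \cite{JCG,MGM,Chizat}. In
information theory, the barycenter of a single measure is the optimal
reproduction distribution for lossy compression under mean square error
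\cite{Berger,YENM}. We prove that these measures are finite-dimensional, however
many dimensions the inputs occupy.

{\bf Infinite-dimensional setting}. Minh \cite{Minh} solved the entropic
transport problem between Gaussian measures on a Hilbert space. He found that
the equation for the entropic barycenter, unlike that for the Sinkhorn
barycenter, has no solution in infinite dimensions. Whether the entropic
barycenter exists was left open, even among Gaussian measures, except when it
is a point mass. We show that this failure is one instance of a general
phenomenon. The correct optimality condition is an operator inequality, the
barycenter spreads only in directions where the inequality is saturated, and at
each point there are finitely many such directions.

{\bf Rate-distortion setting}. By Kolmogorov's theorem \cite{Kolmogorov}, the
optimal reproduction of a Gaussian process keeps the finitely many
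Karhunen-Lo\`eve modes whose variance exceeds a ``water level'' and discards the
others. The proof uses the independence of the modes. For non-Gaussian
processes the statement is false: an optimal reproduction can span an
infinite-dimensional space (Example \ref{ex:phase}). To our knowledge, no
substitute has been given. We show that finite-dimensionality survives once the
subspace is allowed to curve.

{\bf Contributions of this work}.
\begin{enumerate}
\item For arbitrary inputs with finite second moments, barycenters exist. Their
supports are locally compact and lie locally on finite-dimensional analytic
manifolds (Theorems \ref{thm:existence} and \ref{thm:structure}).
\item The rate-distortion function of a barycenter grows logarithmically, like
that of a finite-dimensional random vector, with explicit constants at every
scale (Theorem \ref{thm:scales}).
\item For one input, the mean dimension is at most the derivative of the
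distortion with respect to the water level. This gives a sharp comparison with
the Gaussian measure of the same covariance (Theorem \ref{thm:comparison}).
\item For bounded inputs, and for log-concave perturbations of Gaussian
measures, the support is finite-dimensional globally. For Gaussian inputs we
solve the barycenter problem over all probability measures (Theorems
\ref{thm:bounded}, \ref{thm:logconcave} and \ref{thm:gauss}).
\end{enumerate}

\begin{remark}
Our dimension estimates are upper bounds, and a barycenter may well be
discrete. Barycenters need not be unique, and the estimates hold for all of
them. Theorem \ref{thm:comparison} is proved for one input only.
\end{remark}

\section{Background and finite-dimensional results}
\label{sec:background}

Let $\Hc$ be a real separable Hilbert space. Let $\Pcal(\Hc)$ be the set of its
Borel probability measures and $\Pcal_2(\Hc)$ the subset with finite second
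moment. For $\ep>0$, the entropic $2$-Wasserstein distance is
\begin{equation}
\OT(\mu,\nu)=\inf_{\pi\in\Joint(\mu,\nu)}
\left\{\E_\pi\|X-Y\|^2+\ep\,\KL(\pi\|\mu\otimes\nu)\right\}.
\end{equation}
The Kullback-Leibler divergence here is the mutual information $I(X;Y)$. For
$\mu,\nu\in\Pcal_2(\Hc)$ there is a unique optimal plan $\pi$, and
\begin{equation}
\label{eq:potentials}
\frac{d\pi}{d(\mu\otimes\nu)}(x,y)
=\exp\left(\frac{f(x)+g(y)-\|x-y\|^2}{\ep}\right),\qquad
\OT(\mu,\nu)=\int f\,d\mu+\int g\,d\nu .
\end{equation}
The {\it potentials} $f\in L^1(\mu)$, $g\in L^1(\nu)$ are unique up to
$(f+c,g-c)$ \cite[Theorems 4.2 and 4.7]{Nutz}.

Fix $\mu_1,\dots,\mu_N\in\Pcal_2(\Hc)$ and weights $w_i>0$ with $\sum_iw_i=1$.
A {\it barycenter} is a minimizer over $\Pcal(\Hc)$ of
\begin{equation}
F(\nu)=\sum_{i=1}^Nw_i\,\OT(\mu_i,\nu).
\end{equation}
Throughout, $\theta=\ep/2$ is called the {\it water level}.

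{\bf Rate-distortion theory}. The rate-distortion function of
$\mu\in\Pcal_2(\Hc)$ is
\begin{equation}
R_\mu(\delta)=\inf\{I(X;Y):X\sim\mu,\ \E\|X-Y\|^2\le\delta\}.
\end{equation}
If $\delta$ lies strictly between $0$ and the variance of $\mu$, this convex
function has a subgradient $-1/\ep<0$ at $\delta$. The law of any minimizing
$Y$, an {\it optimal reproduction}, is then a barycenter for $N=1$,
$\mu_1=\mu$. For $\mu=\Ncal(0,C)$ it is $\Ncal(0,(C-\theta I)_+)$
\cite{Kolmogorov,Berger}. Optimality conditions for general alphabets are due
to Csisz\'ar \cite{Csiszar}.

{\bf Supports in finite dimensions}. On $\R$, an optimal reproduction is
discrete unless $\mu$ is its convolution with $\Ncal(0,\theta)$
\cite{Fix,Rose}. The reason is that the support consists of maximum points of an
analytic function, an argument used earlier by Smith for channel capacity
\cite{Smith}. The second-order condition, that the conditional covariance at a
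reproduction point is at most $\theta I$, is the cluster splitting criterion of
Rose, Gurewitz and Fox \cite{RGF,Rose}. We use both ideas.

\section{From finite to infinite-dimensional settings}

Let $C_i$ be the covariance operator of $\mu_i$. Put $C=\sum_iw_iC_i$, with
eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and
\begin{equation}
n_C(\theta)=\#\{j:\lambda_j>\theta\},\qquad
D_C(\theta)=\sum_j\min(\lambda_j,\theta)=\int_0^\theta n_C(s)\,ds\le\Tr(C).
\end{equation}
These are the dimension and the distortion of the optimal reproduction of
$\Ncal(0,C)$. Let $w_*=\min_iw_i$, so that $w_*=1$ in the rate-distortion
setting. We write $B(y,a)$ for an open ball and $\Hc_\C$ for the
complexification of $\Hc$, to which $\la\cdot,\cdot\ra$ is extended bilinearly.
The projection onto the first $n$ vectors of a fixed orthonormal basis $(e_j)$
is $P_n$, and $P_n^\perp=I-P_n$. Means and covariance operators are understood
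weakly. A measure $\rho$ with mean $b$ is {\it $\tau^2$-sub-Gaussian} if
$\int e^{\la h,x-b\ra}d\rho(x)\le e^{\tau^2\|h\|^2/2}$ for all $h\in\Hc$.

Three points separate the case $\dim(\Hc)=\infty$ from the case $\Hc=\R^n$.
\begin{enumerate}
\item Analyticity alone says little about the support, since the zero set of a
nonzero analytic function can be a sphere of $\Hc$.
\item For Gaussian inputs, the first-order equation for the covariance $A$ of
the barycenter is $T(A)=\frac\ep4I$, where $T=\sum_iw_iT_i$ and
\begin{equation}
\label{eq:T}
T_i(A)=C_i^{1/2}\left(I+\left(I+\tfrac{16}{\ep^2}C_i^{1/2}AC_i^{1/2}
\right)^{1/2}\right)^{-1}C_i^{1/2}.
\end{equation}
It has no solution because $T(A)$ is trace class \cite[Theorem 11]{Minh}. For
general inputs, $2T(A)$ is replaced by a conditional covariance that varies
from point to point. We show that it is compact at every point of the support.
\item Local statements do not control the size of a measure. A measure on $\Hc$
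with discrete support can have a rate-distortion function that grows faster
than $\log(1/\delta)$. Bounds at all scales need a separate argument.
\end{enumerate}

\section{Main Results}

\begin{theorem}[\textbf{Existence of entropic barycenters}]
\label{thm:existence}
The set of barycenters is a nonempty, convex, $W_2$-compact subset of
$\Pcal_2(\Hc)$. Every minimizing sequence of $F$ has a subsequence converging
to a barycenter in the $2$-Wasserstein distance $W_2$.
\end{theorem}

The next theorem is the central result. Like Theorems \ref{thm:existence},
\ref{thm:scales} and \ref{thm:comparison}, it assumes only finite second
moments.

\begin{theorem}[\textbf{Finite-dimensionality of entropic barycenters}]
\label{thm:structure}
There are a closed set $\Sc\subset\Hc$ and a norm-continuous family
$(\Sigma(y))_{y\in\Sc}$ of compact operators, $0\le\Sigma(y)\le\theta I$, with
the following properties.
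\begin{enumerate}
\item Every barycenter $\nu$ has its support in $\Sc$. If $(X_i,Y)$ follows the
optimal plan between $\mu_i$ and $\nu$, then
$\Sigma(Y)=\sum_iw_i\Cov(X_i|Y)$ almost surely, and
\begin{equation}
\label{eq:V}
V(\nu):=\int\Tr\,\Sigma(y)\,d\nu(y)\le D_C(\theta).
\end{equation}
\item Let $y\in\Sc$ and $0<\eta<1$. Let $E$ be the finite-dimensional space
spanned by the eigenvectors of $\Sigma(y)$ with eigenvalue larger than
$(1-\eta)\theta$, and let $a=\eta\,w_*^{3/2}\sqrt\theta/(3\cdot24^3)$. There is a
real-analytic $1$-Lipschitz map $\Gamma:E\cap B(0,a)\to E^\perp$, with
$\Gamma(0)=0$ and $D\Gamma(0)=0$, such that
\begin{equation}
\label{eq:graph}
\Sc\cap B(y,a)\subset\{y+u+\Gamma(u):u\in E,\ \|u\|<a\}.
\end{equation}
\item The set $\Sc$ is locally compact. Near each $y\in\Sc$ it is an analytic
subset of an analytic manifold whose tangent space at $y$ is
$\ker(\theta I-\Sigma(y))$. The dimension $k(y)$ of this space satisfies, for
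every barycenter $\nu$,
\begin{equation}
\label{eq:meandim}
\int k\,d\nu\le\frac{V(\nu)}{\theta}\le
\sum_j\min\left(1,\frac{\lambda_j}{\theta}\right)\le\frac{2\,\Tr(C)}{\ep}.
\end{equation}
\end{enumerate}
\end{theorem}

{\bf Discussion of results}. For $N=1$, $\Sigma(y)$ is the covariance of the
error $X-Y$ given $Y=y$, and $V(\nu)$ is the distortion. Theorem
\ref{thm:structure} is then reverse water-filling carried out separately at
each point. The error variance never exceeds the water level, and it equals the
water level in every direction along which the reproduction varies. The radius
$a$ does not depend on the input measures.

{\bf Dimension at all scales}. Let $Y\sim\nu$ be observed in white noise through
$U=(\sqrt s\,\la Y,e_j\ra+Z_j)_{j\ge1}$, where the $Z_j$ are standard normal,
independent of each other and of $Y$. Put $\mmse(\nu,s)=\E\|Y-\E[Y|U]\|^2$. A
measure on a $k$-dimensional subspace has $\mmse(\nu,s)\le k/s$ and
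$R_\nu(\delta)\le\frac k2\log\frac1\delta+O(1)$. These two rates define the
MMSE dimension \cite{WV} and the rate-distortion dimension \cite{KD}.

\begin{theorem}[\textbf{Non-asymptotic dimension bounds}]
\label{thm:scales}
Let $\nu$ be a barycenter and $V=V(\nu)\le D_C(\theta)$. For all
$s>4/(w_*\theta)$ and all $\delta>0$,
\begin{align}
\label{eq:mmse}
\mmse(\nu,s)&\le\frac{2V}{\theta s-4/w_*},\\
\label{eq:RD}
R_\nu(\delta)&\le\frac{5F(\nu)}{w_*\ep}+\frac V\theta\log^+\frac{2V}{\delta}.
\end{align}
Moreover,
\begin{equation}
\label{eq:RDdim}
\limsup_{\delta\to0}\frac{R_\nu(\delta)}{\frac12\log(1/\delta)}\le\int k\,d\nu.
\end{equation}
\end{theorem}

The inputs themselves obey no such bound. The Wiener measure on $L^2[0,1]$, for
instance, has $R_\mu(\delta)\sim2/(\pi^2\delta)$ \cite{Berger}.

{\bf Comparison with Gaussian measures}. The bound \eqref{eq:meandim} is in
general larger than the Gaussian dimension $n_C(\theta)$. For one input, the
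excess disappears after integration over the water level.

\begin{theorem}[\textbf{Gaussian measures maximize the dimension}]
\label{thm:comparison}
Let $N=1$ and $\mu_1=\mu$. For each $\theta>0$ choose a barycenter
$\nu_\theta$, with distortion $D(\theta)=V(\nu_\theta)$ and mean dimension
$\kappa(\theta)=\int k\,d\nu_\theta$. Then $D$ is nondecreasing and
\begin{align}
\label{eq:equipartition}
\kappa(\theta)&\le D'(\theta)&&\text{for almost every }\theta>0,\\
\label{eq:majorization}
\int_0^\theta D'(s)\,ds&\le D(\theta)\le\int_0^\theta n_C(s)\,ds
&&\text{for every }\theta>0.
\end{align}
If $\mu$ is Gaussian, these are all equalities. Conversely, if the last
inequality is an equality for every $\theta$, then $\mu$ is Gaussian.
\end{theorem}

{\bf Global finite-dimensionality}. The local dimension can be unbounded on
$\Sc$ (Example \ref{ex:unbounded}). For two classes of inputs the whole of
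$\Sc$ is finite-dimensional.

\begin{theorem}[\textbf{Bounded inputs}]
\label{thm:bounded}
There is an absolute constant $K$ with the following property. Suppose that
all $\mu_i$ are supported in $\{\|x\|\le r\}$, where $d:=r^2/\theta\ge1$.
\begin{enumerate}
\item For $y\in\Sc$ and $t>0$, the set $\Sc\cap B(y,t)$ is covered by at most
$e^{Kd}$ balls of radius $t/2$ centered in $\Sc$. In particular $\Sc$ is
compact.
\item For $0<\eta<1$ there is a bounded linear map $L:\Hc\to\R^n$, with
$n\le Kd^2/\eta^2$, such that
\begin{equation*}
(1-\eta)\|y-y'\|\le\|Ly-Ly'\|\le(1+\eta)\|y-y'\|\qquad\text{for all }y,y'\in\Sc.
\end{equation*}
\item For $0<\delta\le\frac12$ there is a probability measure $\nu'$ with at
most $(Kd\log\frac1\delta)^{Kd}$ atoms such that
$F(\nu')\le\min F+\theta\delta$.
\end{enumerate}
\end{theorem}

These bounds do not depend on $\dim(\Hc)$, on $N$ or on the weights. The order
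$d$ in the first statement is optimal (Example \ref{ex:sphere}).

\begin{theorem}[\textbf{Log-concave inputs}]
\label{thm:logconcave}
Let $\mu_i=e^{-U_i}\Ncal(m_i,Q_i)$, with $U_i:\Hc\to(-\infty,\infty]$ convex and
lower semicontinuous. Let $E$ be spanned by the eigenvectors of
$Q=\sum_iw_iQ_i$ with eigenvalue at least $\theta$. Then $\Sc$ is contained in
the graph of a single real-analytic map $\Gamma:E\to E^\perp$.
\end{theorem}

Thus the modes below the water level, which vanish in Kolmogorov's theorem, are
analytic functions of the remaining ones.

\begin{theorem}[\textbf{Entropic barycenter of Gaussian measures}]
\label{thm:gauss}
Let $\mu_i=\Ncal(m_i,C_i)$ and $\bar m=\sum_iw_im_i$, and let $T$ be as in
\eqref{eq:T}. The system
\begin{equation}
\label{eq:KKT}
T(A)\le\frac\ep4I,\qquad T(A)A=\frac\ep4A
\end{equation}
has a positive trace class solution. Every such solution has rank at most
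$n_C(\theta)$, and $\Ncal(\bar m,A)$ is a barycenter. If some $C_i$ is
injective, it is the only barycenter in $\Pcal(\Hc)$.
\end{theorem}

\section{From measures on Hilbert space to stochastic processes}

A measurable process $(\xi_t)_{0\le t\le\ell}$ with
$\int_0^\ell\E\xi_t^2\,dt<\infty$ has a law $\mu\in\Pcal_2(L^2[0,\ell])$, and the
$\lambda_j$ are its Karhunen-Lo\`eve eigenvalues. Theorems
\ref{thm:existence}--\ref{thm:comparison} apply to every such process. In this
section $N=1$.

{\bf Optimal codes}. The letters of a good source code are approximately
distributed as an optimal reproduction (see \cite{WO} for finite alphabets).
Hence $\Sc$ constrains actual codes.

\begin{corollary}
Let independent samples $X^1,\dots,X^n\sim\mu$ be encoded by a codeword
$(Y^1,\dots,Y^n)$ taking at most $e^{nR_n}$ values, with distortion
$D_n=\frac1n\sum_l\E\|X^l-Y^l\|^2$. If $D_n+\ep R_n\to\min F$, which is the
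Shannon limit, then $\frac1n\sum_l\E\,\mathrm{dist}(Y^l,\Sc)^2\to0$.
\end{corollary}
\begin{proof}
Let $J$ be an independent uniform index in $\{1,\dots,n\}$. Since the samples
are independent, $I(X^J;Y^J)\le\frac1n\sum_lI(X^l;Y^l)\le R_n$. So the laws of
$Y^J$ form a minimizing sequence. Apply Theorem \ref{thm:existence} and the
$W_2$-continuity of $\nu\mapsto\int\mathrm{dist}(y,\Sc)^2d\nu(y)$.
\end{proof}

{\bf Stationary processes}. The optimal reproduction of a stationary Gaussian
process occupies a frequency band of finite measure. Without Gaussianity, the
number of degrees of freedom per unit time is still finite.

\begin{corollary}
Let $\xi$ be measurable and centered, with
$\E\xi_s\xi_{s+t}=\int e^{2\pi i\omega t}p(\omega)\,d\omega$ for a spectral
density $p\in L^1(\R)$. Let $\nu_\ell$ be an optimal reproduction of
$(\xi_t)_{0\le t\le\ell}$ at water level $\theta$. Then
\begin{equation*}
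\limsup_{\ell\to\infty}\frac1\ell\int k\,d\nu_\ell\le
\int_\R\min\left(1,\frac{p(\omega)}\theta\right)d\omega .
\end{equation*}
\end{corollary}
\begin{proof}
Let $\Omega=\{p>\theta\}$, and let $M$ be the compression to $L^2[0,\ell]$ of the
Fourier multiplier $1_\Omega$. Since $0\le M\le I$, evaluating in an eigenbasis
of $C$ gives $D_C(\theta)\le\theta\,\Tr(M)+\Tr(C)-\Tr(CM)$. Here
$\Tr(M)=\ell|\Omega|$, $\Tr(C)=\ell\int p$ and
$\Tr(CM)=\ell\int_\Omega p*\Phi_\ell$, where $\Phi_\ell$ is the Fej\'er kernel.
Since $p*\Phi_\ell\to p$ in $L^1$, the claim follows from \eqref{eq:meandim}.
\end{proof}

\section{Existence and optimality conditions}
\label{sec:optimality}

In this section we prove Theorem \ref{thm:existence} and construct $\Sc$ and
$\Sigma$.

\begin{proof}[Proof of Theorem \ref{thm:existence}]
The functional $F$ is finite exactly on $\Pcal_2(\Hc)$, and it is convex because
$\KL$ is jointly convex. It is weakly lower semicontinuous. Indeed, if
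$\nu_n\to\nu$ weakly, the optimal plans are tight, and both the cost and $\KL$
are lower semicontinuous along weakly convergent subsequences.

Let $(\nu_n)$ be minimizing. Take $Y_n\sim\nu_n$ and $X_{1,n},\dots,X_{N,n}$ such
that each $(X_{i,n},Y_n)$ follows the optimal plan. Put
$\hat Y_n=\E[\sum_iw_iX_{i,n}|Y_n]$, with law $\hat\nu_n$. Replacing $Y_n$ by
$\hat Y_n$ lowers $\sum_iw_i\E\|X_{i,n}-Y_n\|^2$ by exactly
$\E\|Y_n-\hat Y_n\|^2$ and increases no mutual information. Hence
$(\hat\nu_n)$ is minimizing and $W_2(\nu_n,\hat\nu_n)\to0$.

By Jensen's inequality, $\int\phi\,d\hat\nu_n\le\sum_iw_i\int\phi\,d\mu_i$ for
every continuous convex $\phi\ge0$. The choice $\phi(x)=(\|x\|^2-t)_+$ shows that
the second moments of the $\hat\nu_n$ are uniformly integrable. The choice
$\phi(x)=\|P_m^\perp x\|^2$ then shows that $(\hat\nu_n)$ is tight. So
$(\hat\nu_n)$ is relatively compact for $W_2$, and its limit points minimize $F$.
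Applied to a sequence of barycenters, this also gives compactness.
\end{proof}

Let $\nu\in\Pcal_2(\Hc)$, and let $\pi_i$ and $(f_i,g_i)$ be the optimal plan and
real-valued potentials of $(\mu_i,\nu)$, normalized by $\int g_i\,d\nu=0$. Define
\begin{equation}
\label{eq:psi}
\alpha_i=e^{(f_i-\|\cdot\|^2)/\ep}\mu_i,\qquad
\psi_i(y)=\theta\log\int e^{\la x,y\ra/\theta}d\alpha_i(x)\in(-\infty,\infty],
\qquad\psi=\sum_iw_i\psi_i .
\end{equation}
The second marginal condition for $\pi_i$ says that
$g_i(y)=\|y\|^2-2\psi_i(y)$ for $\nu$-almost every $y$. We use this formula to
define $g_i$ on all of $\Hc$, and put $G=\sum_iw_ig_i=\|\cdot\|^2-2\psi$. The
first marginal condition says that, for $\mu_i$-almost every $x$,
\begin{equation}
\label{eq:alpha}
\frac{d\alpha_i}{d\mu_i}(x)
=\left(\int e^{(\la x,y\ra-\psi_i(y))/\theta}d\nu(y)\right)^{-1}.
\end{equation}
Whenever $\psi_i(y)<\infty$ we have the probability measure
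\begin{equation}
\label{eq:rho}
\rho_{i,y}(dx)=e^{(\la x,y\ra-\psi_i(y))/\theta}\alpha_i(dx)
=e^{(f_i(x)+g_i(y)-\|x-y\|^2)/\ep}\mu_i(dx).
\end{equation}
For $N=1$, the criterion below is the classical one of \cite{Csiszar}.

\begin{proposition}
\label{prop:optimality}
The measure $\nu$ is a barycenter if and only if $G\ge0$ on $\Hc$. In that case
each $\psi_i$ is finite and real-analytic. Moreover, every barycenter $\nu'$ is
supported in $\{G=0\}$, and its optimal plans are $\rho_{i,y}(dx)\nu'(dy)$.
\end{proposition}
\begin{proof}
(i) Let $\nu$ be a barycenter and $y\in\Hc$. Choose bounded Borel sets $A_i$ of
positive $\mu_i$-measure on which $f_i$ is bounded. Choose a bounded Borel set
$B$ of positive $\nu$-measure on which all $g_i$ are bounded. Let
$\beta=\nu(\cdot|B)$ and
\begin{equation*}
z_i=\int_{A_i}e^{(f_i(x)-\|x-y\|^2)/\ep}d\mu_i(x),\qquad
\sigma_i=z_i^{-1}1_{A_i}e^{(f_i-\|\cdot-y\|^2)/\ep}\mu_i .
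\end{equation*}
By \eqref{eq:potentials}, the density $p_i=d\pi_i/d(\mu_i\otimes\nu)$ is bounded
above and below on $A_i\times B$. So $q_i=d(\sigma_i\otimes\beta)/d\pi_i$ is
bounded, as is $q=d\beta/d\nu$. For small $t>0$,
\begin{equation*}
\pi_i^t=\pi_i-t\,\sigma_i\otimes\beta+t\,\sigma_i\otimes\delta_y
\end{equation*}
is therefore a coupling of $\mu_i$ with $\nu^t=\nu-t\beta+t\delta_y$, which does
not depend on $i$. By the log-sum inequality and
$\int q_i\,d\pi_i=\int q\,d\pi_i=1$,
\begin{align*}
\KL(\pi_i^t\|\mu_i\otimes\nu^t)
&\le\int(1-tq_i)\log\frac{p_i(1-tq_i)}{1-tq}\,d\pi_i+t\,\KL(\sigma_i\|\mu_i)\\
&=\KL(\pi_i\|\mu_i\otimes\nu)-t\int\log p_i\,d(\sigma_i\otimes\beta)
+t\,\KL(\sigma_i\|\mu_i)+O(t^2).
\end{align*}
Adding the transport costs and using \eqref{eq:potentials}, we get
\begin{equation*}
F(\nu^t)\le F(\nu)+t\left(-\ep\sum_iw_i\log z_i-\int G\,d\beta\right)+O(t^2).
\end{equation*}
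The bracket must be nonnegative. As $A_i\uparrow\Hc$ we have
$-\ep\log z_i\to g_i(y)$. As $\nu(B)\uparrow1$ we have
$\int G\,d\beta\to\int G\,d\nu=0$. Hence $G(y)\ge0$.

(ii) Suppose that $G\ge0$. Then each $\psi_i$ is finite. It is convex and, by
Fatou's lemma, lower semicontinuous, so it has a continuous affine minorant.
Together with $\psi\le\frac12\|\cdot\|^2$, this gives
$|\psi_i(y)|\le c(1+\|y\|^2)$ for some $c$. The function
$z\mapsto\int e^{\la x,z\ra/\theta}d\alpha_i(x)$ is thus locally bounded on
$\Hc_\C$ and holomorphic on complex lines, hence entire. So $\psi_i$ is
real-analytic.

Let $\nu'\in\Pcal_2(\Hc)$ and let $\pi'(dx,dy)=\pi'_y(dx)\nu'(dy)$ be in
$\Joint(\mu_i,\nu')$. The last exponent in \eqref{eq:rho} is $\pi'$-integrable, so
\begin{equation}
\label{eq:gibbs}
\E_{\pi'}\|X-Y\|^2+\ep\,\KL(\pi'\|\mu_i\otimes\nu')
=\int f_i\,d\mu_i+\int g_i\,d\nu'+\ep\int\KL(\pi'_y\|\rho_{i,y})\,d\nu'(y).
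\end{equation}
Summing over $i$ gives $F(\nu')\ge F(\nu)+\int G\,d\nu'\ge F(\nu)$. Equality
forces $G=0$ $\nu'$-almost everywhere, and $\pi'_y=\rho_{i,y}$ for the optimal
plans.
\end{proof}

From now on $\nu$ is a barycenter. Let $b_i(y)=\nabla\psi_i(y)$ and
$\Sigma_i(y)=\theta\nabla^2\psi_i(y)$ be the mean and covariance operator of
$\rho_{i,y}$. We set
\begin{equation}
\Sc=\{y\in\Hc:\psi(y)=\tfrac12\|y\|^2\},\qquad
\Sigma(y)=\sum_iw_i\Sigma_i(y)=\theta\nabla^2\psi(y).
\end{equation}
By Proposition \ref{prop:optimality} and the uniqueness of potentials, $\Sc$ and
$\Sigma$ do not depend on the choice of $\nu$.

\begin{lemma}
\label{lem:contact}
Let $y,y'\in\Sc$. Then $\nabla\psi(y)=\sum_iw_ib_i(y)=y$, each $\rho_{i,y}$ is
$(\theta/w_i)$-sub-Gaussian, and $\Sigma(y)$ is compact with
$\Sigma(y)\le\theta I$. Furthermore,
\begin{equation}
\label{eq:isometry}
\sum_iw_i\KL(\rho_{i,y'}\|\rho_{i,y})=\frac{\|y'-y\|^2}{2\theta},\qquad
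\sum_iw_i\|b_i(y')-b_i(y)\|^2\le\frac{\|y'-y\|^2}{w_*}.
\end{equation}
\end{lemma}
\begin{proof}
Since $y$ minimizes $G$, we have $\nabla\psi(y)=y$ and $\nabla^2\psi(y)\le I$.
For $h\in\Hc$,
\begin{equation*}
\sum_iw_i\log\int e^{\la h,x-b_i(y)\ra}d\rho_{i,y}(x)
=\frac{\psi(y+\theta h)-\psi(y)}\theta-\la h,y\ra\le\frac{\theta\|h\|^2}2 .
\end{equation*}
Each term on the left is nonnegative, which gives the sub-Gaussian property.

If $h_n\to0$ weakly, the functions $x\mapsto\la h_n,x-b_i(y)\ra$ tend to zero
pointwise and are bounded in $L^4(\rho_{i,y})$. Hence
$\|\Sigma(y)^{1/2}h_n\|\to0$, and $\Sigma(y)$ is compact.

By \eqref{eq:rho},
$\theta\,\KL(\rho_{i,y'}\|\rho_{i,y})=\la b_i(y'),y'-y\ra-\psi_i(y')+\psi_i(y)$.
The weighted sum equals
$\la y',y'-y\ra-\frac12\|y'\|^2+\frac12\|y\|^2=\frac12\|y'-y\|^2$. Finally,
Lemma \ref{lem:entropy} gives
$w_i\|b_i(y')-b_i(y)\|^2\le2\theta\,\KL(\rho_{i,y'}\|\rho_{i,y})$, and we sum
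over $i$.
\end{proof}

\section{Local structure of the support}

In this section we prove Theorem \ref{thm:structure} by a Lyapunov-Schmidt
reduction of the equation $\nabla\psi(y)=y$. The sub-Gaussian property makes the
reduction uniform in $y$. We work in $\Hc_\C$ because Theorem \ref{thm:bounded}
will need holomorphic charts.

\begin{lemma}
\label{lem:holomorphic}
Let $\rho$ be $\tau^2$-sub-Gaussian with mean $b$, where $\tau^2\ge\theta$. Then
\begin{equation*}
\Lambda(z)=\theta\log\int e^{\la z,x-b\ra/\theta}d\rho(x)
\end{equation*}
is holomorphic on $\{z\in\Hc_\C:\|z\|<\theta/(4\tau)\}$, and $|\Lambda|\le\theta$
there. With $r_0=\theta^2/(24\tau)^3$,
\begin{equation*}
\|\nabla^2\Lambda(z)-\nabla^2\Lambda(0)\|\le\|z\|/r_0
\qquad\text{for }\|z\|\le r_0 .
\end{equation*}
\end{lemma}
\begin{proof}
Let $W=\la z,x-b\ra/\theta$ and $t=\tau\|z\|/\theta<\frac14$. Since
$|e^W-1|\le|W|\max(1,e^{\mathrm{Re}\,W})$, the Cauchy-Schwarz inequality gives
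\begin{equation*}
\left|\int e^Wd\rho-1\right|\le t\,(1+e^{2t^2})^{1/2}\le\tfrac12 .
\end{equation*}
This proves the first assertion. For $\|z\|<\theta/(8\tau)$, apply Cauchy's
estimate in three unit directions, each with radius $\theta/(24\tau)$. It gives
$\|\nabla^3\Lambda(z)\|\le\theta(24\tau/\theta)^3=1/r_0$. Since
$r_0<\theta/(8\tau)$, the second assertion follows.
\end{proof}

\begin{proposition}
\label{prop:graph}
Let $y\in\Sc$, and suppose that all $\rho_{i,y}$ are $\tau^2$-sub-Gaussian with
$\tau^2\ge\theta$. Then the second statement of Theorem \ref{thm:structure}
holds with $a=\eta r_0/3$. Moreover, $\Gamma$ extends holomorphically to
$\{u\in E_\C:\|u\|<a\}$, where $\|\Gamma\|\le a$.
\end{proposition}
\begin{proof}
Let $M=\Sigma(y)/\theta$ and let $\Pi$ be the projection onto $E^\perp$. Then
$\Pi M$ vanishes on $E$ and has norm at most $1-\eta$. By Lemma
\ref{lem:holomorphic}, for $z\in\Hc_\C$ with $\|z\|\le r_0$,
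\begin{equation*}
\nabla\psi(y+z)=y+Mz+\mathcal R(z),\qquad
\|D\mathcal R(z)\|\le\frac{\|z\|}{r_0},\qquad
\|\mathcal R(z)\|\le\frac{\|z\|^2}{2r_0}.
\end{equation*}
For $u\in E_\C$ with $\|u\|<a$, and $v\in(E^\perp)_\C$ with $\|v\|\le a$, put
$\Phi_u(v)=\Pi Mv+\Pi\mathcal R(u+v)$. Then
\begin{align*}
\|\Phi_u(v)\|&\le(1-\eta)a+a^2/r_0\le a,\\
\|\Phi_u(v)-\Phi_{u'}(v')\|&\le(1-\tfrac\eta2)\|v-v'\|+\tfrac\eta2\|u-u'\|,
\end{align*}
where we used $\sqrt2\,a/r_0\le\eta/2$. So $\Phi_u$ has a unique fixed point
$\Gamma(u)$, and $\Gamma$ is $1$-Lipschitz with $\Gamma(0)=0$. As the uniform
limit of the iterates $\Phi_u^n(0)$, it is holomorphic, and it is real for real
$u$. The bound $\eta\|\Gamma(u)\|\le\|u\|^2/r_0$ gives $D\Gamma(0)=0$.

Finally, let $y+u+v\in\Sc\cap B(y,a)$, with $u\in E$ and $v\in E^\perp$.
Projecting the equation $\nabla\psi(y+u+v)=y+u+v$ onto $E^\perp$ gives
$v=\Phi_u(v)$. Hence $v=\Gamma(u)$.
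\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:structure}]
By Proposition \ref{prop:optimality}, $\nu$ is supported in $\Sc$ and
$\rho_{i,Y}$ is the conditional law of $X_i$ given $Y$. The law of total
variance and Lemma \ref{lem:contact} give, for every unit vector $h$,
\begin{equation*}
\int\la\Sigma(y)h,h\ra\,d\nu(y)\le\min(\la Ch,h\ra,\theta).
\end{equation*}
Summing over an eigenbasis of $C$ proves \eqref{eq:V}.

The second statement is Proposition \ref{prop:graph} with $\tau^2=\theta/w_*$.
It implies local compactness because $\Sc$ is closed. Since $\Sigma(y)$ is
compact, $E=\ker(\theta I-\Sigma(y))$ for small $\eta$. Near $y$, the set $\Sc$ is
then the zero set of the analytic function $G$ on the graph of $\Gamma$. The
projection $\Pi_y=\lim_n(\Sigma(y)/\theta)^n$ onto this kernel is a Borel
function of $y$, and $k(y)=\Tr\,\Pi_y\le\Tr\,\Sigma(y)/\theta$. This gives
\eqref{eq:meandim}.
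\end{proof}

\section{Dimension at all scales}

In this section we prove Theorem \ref{thm:scales}. By \eqref{eq:isometry},
nearby points of $\Sc$ have conditional laws that are close in relative
entropy. Since these laws have finite variance, a chord of $\Sc$ cannot be
strongly correlated with white noise.

\begin{proposition}
\label{prop:mmse}
Let $\nu'\in\Pcal_2(\Hc)$ be any measure supported in $\Sc$ with
$V=V(\nu')<\infty$. Then $\mmse(\nu',s)\le2V/(\theta s-4/w_*)$ for all
$s>4/(w_*\theta)$.
\end{proposition}
\begin{proof}
Let $Y\sim\nu'$, let $Z=\sum_{j\le n}Z_je_j$, and let $U_n=\sqrt sP_nY+Z$. Let $Y'$
be a conditionally independent copy of $Y$ given $U_n$. Put $h=Y'-Y$ and
\begin{equation*}
m_n=\tfrac12\E\|P_nh\|^2,\qquad
M_n=\tfrac12\E\|h\|^2=\E\|Y-\E[Y|U_n]\|^2 .
\end{equation*}
By martingale convergence $M_n\to m:=\mmse(\nu',s)$. Also
$0\le M_n-m_n\le\E\|P_n^\perp Y\|^2$, so $m_n\to m$. Since $Y$ and $Y'$ are
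exchangeable given $U_n$,
\begin{equation}
\label{eq:correlation}
\E\la Z,h\ra=\E\la U_n,h\ra-\sqrt s\,\E\la P_nY,h\ra=\sqrt s\,m_n .
\end{equation}

Fix $t>0$ and let
$\phi_i(x)=t\la Z,x-b_i(Y)\ra-\frac{t^2}2\|x-b_i(Y)\|^2$. By Lemma
\ref{lem:entropy}, almost surely,
\begin{equation}
\label{eq:DV}
\int\phi_i\,d\rho_{i,Y'}\le\KL(\rho_{i,Y'}\|\rho_{i,Y})
+\log\int e^{\phi_i}d\rho_{i,Y}.
\end{equation}
The last term involves only $Y$ and $Z$, which are independent. Integrating over
$Z$ first gives $\E\int e^{\phi_i}d\rho_{i,Y}\le1$, so this term has nonpositive
expectation. With $h_i=b_i(Y')-b_i(Y)$, the left side of \eqref{eq:DV} equals
\begin{equation*}
t\la Z,h_i\ra-\frac{t^2}2\left(\Tr\,\Sigma_i(Y')+\|h_i\|^2\right).
\end{equation*}
Now $\sum_iw_ih_i=h$ and $Y'\sim\nu'$. Take the weighted sum of \eqref{eq:DV} and
then expectations. By \eqref{eq:isometry} and \eqref{eq:correlation},
\begin{equation*}
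t\sqrt s\,m_n\le\frac{M_n}\theta+\frac{t^2}2\left(V+\frac{2M_n}{w_*}\right).
\end{equation*}
Letting $n\to\infty$ and optimizing over $t$ gives
$sm^2\le\frac{2m}\theta\left(V+\frac{2m}{w_*}\right)$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scales}]
Proposition \ref{prop:mmse} contains \eqref{eq:mmse}. Keep its notation, write
$I_n(s)=I(Y;U_n)$, and let $s_0=5/(w_*\theta)$. By Lemma \ref{lem:channel},
$I_n'(s)=\frac12m_n$. Dominated convergence gives, for $s\ge s_0$,
\begin{equation*}
I(Y;U)=\lim_nI_n(s)\le\lim_nI_n(s_0)+\frac V\theta\log(w_*\theta s-4).
\end{equation*}
Choose $s$ with $\theta s-4/w_*=\max(1/w_*,2V/\delta)$. Then $\E[Y|U]$ has
distortion at most $\delta$, so
\begin{equation}
\label{eq:RDgeneral}
R_{\nu'}(\delta)\le\lim_nI_n(s_0)+\frac V\theta\log^+\frac{2V}\delta,
\qquad I_n(s_0)\le\frac{s_0}2\E\|Y\|^2 .
\end{equation}
If $\nu'=\nu$, let $(X_i,Y)$ follow the optimal plan, independently of the noise.
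By Lemma \ref{lem:channel},
\begin{equation*}
I_n(s_0)\le I(Y;X_i)+I(Y;U_n|X_i)\le I(X_i;Y)+\frac{s_0}2\E\|X_i-Y\|^2
\le\frac{s_0}2\OT(\mu_i,\nu),
\end{equation*}
where the last step uses $s_0\theta\ge1$. Averaging over $i$ proves
\eqref{eq:RD}.

To prove \eqref{eq:RDdim}, cover each set $\{y\in\Sc:k(y)=l\}$ by countably many
balls centered in it, in which \eqref{eq:graph} holds with $\dim E=l$. This
yields a Borel partition $A_1,A_2,\dots$ of $\Sc$ such that $k$ equals a
constant $l_j$ on $A_j$, and $A_j$ has a $\sqrt\delta$-net of size
$O(\delta^{-l_j/2})$ as $\delta\to0$.

Fix $J$ and let $B=\bigcup_{j>J}A_j$. Identifying which of $A_1,\dots,A_J,B$
contains $Y$ costs at most $\log(J+1)$ in mutual information. On $A_j$,
reproduce $Y$ by the nearest point of the net. On $B$, if $\nu(B)>0$, apply
\eqref{eq:RDgeneral} to $\nu'=\nu(\cdot|B)$. Altogether,
\begin{equation*}
R_\nu(\delta)\le\left(\frac12\int k\,d\nu
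+\frac1\theta\int_B\Tr\,\Sigma\,d\nu\right)\log\frac1\delta+O(1).
\end{equation*}
Let $\delta\to0$ and then $J\to\infty$.
\end{proof}

\section{Bounded, log-concave and Gaussian inputs}

In this section we prove Theorems \ref{thm:bounded}, \ref{thm:logconcave} and
\ref{thm:gauss}. The absolute constant $K$ may change from line to line.

\begin{proof}[Proof of Theorem \ref{thm:bounded}]
All $b_i(y)$ have norm at most $r$. By Lemma \ref{lem:contact}, so do all points
of $\Sc$.

(i) Let $\mathcal T\subset\Sc\cap B(y,t)$ be finite and $t/2$-separated. Let $Z$ be
standard Gaussian in the span of $\mathcal T-y$. For $y'\in\mathcal T$ and
$\beta>0$, Lemma \ref{lem:entropy} and \eqref{eq:isometry} give
\begin{equation*}
\beta\la Z,y'-y\ra\le\frac{t^2}{2\theta}
+\sum_iw_i\log\int e^{\beta\la Z,x-b_i(y)\ra}d\rho_{i,y}(x).
\end{equation*}
The sum does not depend on $y'$, and its expectation is at most $2\beta^2r^2$ by
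Jensen's inequality. Optimizing over $\beta$ gives
$\E\max_{y'\in\mathcal T}\la Z,y'-y\ra\le2t\sqrt d$. By Sudakov's inequality
(Lemma \ref{lem:gaussian}), $\log|\mathcal T|\le Kd$. A maximal such $\mathcal T$
gives the covering. By iteration the closed set $\Sc$ is totally bounded, hence
compact.

(ii) Let $\|y\|\le r$. By \eqref{eq:alpha} and \eqref{eq:rho}, the logarithm of
$d\rho_{i,y}/d\mu_i$ oscillates by at most $4d$ on $\{\|x\|\le r\}$. Hence
\begin{equation}
\label{eq:density}
d\rho_{i,y}/d\mu_i\le e^{4d}.
\end{equation}
Let $h=y'-y$ with $y,y'\in\Sc$, and let $M=\int_0^1\nabla^2\psi(y+th)\,dt\ge0$.
Then $Mh=h$. The Cauchy-Schwarz inequality for $M$ gives, for all $z\in\Hc$,
\begin{equation}
\label{eq:chord}
\la z,h\ra^2\le\la Mz,z\ra\|h\|^2\le q(z)\|h\|^2,\qquad
q(z):=\frac1\theta\sup_{\|v\|\le r}\sum_iw_i\int\la z,x\ra^2d\rho_{i,v}(x).
\end{equation}
Taking $z=P_m^\perp h$ and using \eqref{eq:density}, we get
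\begin{equation*}
\|P_m^\perp h\|^2\le\|h\|^2\,\frac{e^{4d}}\theta
\sum_iw_i\int\|P_m^\perp x\|^2d\mu_i(x).
\end{equation*}
Fix $m$ so large that $\|P_m^\perp h\|\le\frac\eta2\|h\|$ for all chords $h$. Let
$Z$ be standard Gaussian in $P_m\Hc$. By Lemma \ref{lem:entropy} and
\eqref{eq:density},
\begin{equation*}
\E\,q(Z)\le4d\left(4d+\sum_iw_i\,\E\log\int e^{\la Z,x\ra^2/(4r^2)}d\mu_i(x)\right)
\le4d\,(4d+\log\sqrt2)\le18d^2 .
\end{equation*}
By \eqref{eq:chord}, the set $\mathcal T$ of vectors $P_mh/\|h\|$ satisfies
$\E\sup_{v\in\mathcal T}|\la Z,v\ra|\le5d$. Lemma \ref{lem:gaussian} gives a
linear map $L_0:P_m\Hc\to\R^n$, with $n\le Kd^2/\eta^2$, such that
$\big|\|L_0v\|-\|v\|\big|\le\eta/2$ on $\mathcal T$. Take $L=L_0P_m$.

(iii) We match moments, as is done for normal mixtures in \cite{GvdV}, but in the
charts of $\Sc$. By Hoeffding's lemma, every probability measure on
$\{\|x\|\le r\}$ is $r^2$-sub-Gaussian. Apply Proposition \ref{prop:graph} with
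$\tau=r$ and $\eta=\frac12$. Then $r/a\le Kd^2$, and $\dim E\le2d$ because
$\Tr\,\Sigma(y)\le r^2$. By (i), $\Sc$ has a Borel partition into at most
$(Kd)^{Kd}$ cells, each contained in a ball $B(y,a/2)$ with $y\in\Sc$. The
points of such a cell have the form $y+u+\Gamma(u)$ with $\|u\|<a/2$.

Let $l=\lceil\log_2(8/\delta)\rceil$. On each cell, use Lemma \ref{lem:cubature}
to replace $\nu$ by a measure with at most $(l+1)^{2d}$ atoms in the cell and
the same moments in $u$ of degree $0,\dots,l$. The sum $\nu'$ of these measures
has the stated number of atoms.

Let $g_i'=\|\cdot\|^2-2\psi_i'$ be the potentials of $(\mu_i,\nu')$, extended as
in \eqref{eq:psi}. They are finite with quadratic growth because $\mu_i$ is
bounded. So \eqref{eq:gibbs} holds with $\nu$ and $\nu'$ exchanged, and
\begin{equation*}
F(\nu')-F(\nu)\le\sum_iw_i\int g_i'\,d(\nu'-\nu).
\end{equation*}
Lemma \ref{lem:holomorphic} applies to the conditional laws \eqref{eq:rho}
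associated with $\nu'$. For $y\in\Sc$ and complex $z$ with
$\|z\|<\theta/(4r)$, it gives
\begin{equation*}
|g_i'(y+z)-g_i'(y)|\le4r\|z\|+\|z\|^2+2\theta\le4\theta .
\end{equation*}
Thus $u\mapsto g_i'(y+u+\Gamma(u))-g_i'(y)$ is holomorphic and bounded by
$4\theta$ for $\|u\|<a$. For $\|u\|<a/2$, it differs from its Taylor polynomial
of degree $l$ by at most $4\theta\,2^{-l}$. On each cell this polynomial has the
same integral under $\nu$ and $\nu'$. Hence
$F(\nu')-F(\nu)\le8\theta\,2^{-l}\le\theta\delta$.
\end{proof}

The next proof bounds the Hessian of an entropic potential by the Brascamp-Lieb
inequality, following Chewi and Pooladian \cite{CP}.

\begin{proof}[Proof of Theorem \ref{thm:logconcave}]
The logarithm of the integral in \eqref{eq:alpha} is convex and lower
semicontinuous in $x$. So for every $y\in\Hc$, Lemma \ref{lem:BL} applies to
$\rho_{i,y}$ and gives $\Sigma_i(y)\le Q_i$. Hence $\nabla^2\psi\le Q/\theta$ on
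$\Hc$. The restriction of $Q/\theta$ to $E^\perp$ has norm less than one. For
each $u\in E$, the function $v\mapsto G(u+v)$ is therefore strongly convex on
$E^\perp$. It has a unique minimizer $\Gamma(u)$, which is analytic in $u$ by the
implicit function theorem. Points of $\Sc$ minimize $G$, so they lie on the
graph of $\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
The distance $\OT$ is the squared distance between the means plus the distance
between the centered measures. We may thus assume $m_i=0$. We use two results of
\cite{Minh}, valid for every positive trace class $A$. Put
$K_i=\frac4\ep T_i(A)$.
\begin{enumerate}
\item[(a)] The extended potential of $(\mu_i,\Ncal(0,A))$ is
$g_i(y)=\la y,(I-K_i)y\ra+\mathrm{const}$ \cite[Theorem 3 and its proof]{Minh}.
By \eqref{eq:psi} and \eqref{eq:rho}, $\rho_{i,y}=\Ncal(K_iy,\theta K_i)$.
\item[(b)] The map $A\mapsto F(\Ncal(0,A))$ has Fr\'echet derivative
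$\Delta\mapsto\Tr[(I-\frac4\ep T(A))\Delta]$ \cite[Section 9]{Minh}.
\end{enumerate}
By (a), the replacement $\nu_n\mapsto\hat\nu_n$ in the proof of Theorem
\ref{thm:existence} preserves centered Gaussian measures. So do $W_2$-limits.
That proof therefore gives a minimizer $\Ncal(0,A)$ of $F$ among centered
Gaussian measures. Taking $\Delta=v\otimes v$ in (b) gives
$I-\frac4\ep T(A)\ge0$. Taking $\Delta=\pm A$ gives
$\Tr[(I-\frac4\ep T(A))A]=0$. These two relations imply \eqref{eq:KKT}.

Now let $A$ be any solution of \eqref{eq:KKT}. By (a),
$G(y)=\la y,(I-\frac4\ep T(A))y\ra\ge0$, the additive constant being zero
because this form vanishes on the support of $\Ncal(0,A)$. By Proposition
\ref{prop:optimality}, $\Ncal(0,A)$ is a barycenter, and $\Sigma(y)=2T(A)$.

Let $Y\sim\Ncal(0,A)$, so that $\sum_iw_iK_iY=Y$. For $v\ne0$ in the range of $A$,
the law of total variance and Jensen's inequality give
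\begin{equation*}
\la Cv,v\ra=\theta\|v\|^2+\sum_iw_i\E\la v,K_iY\ra^2
\ge\theta\|v\|^2+\la Av,v\ra>\theta\|v\|^2 .
\end{equation*}
By the min-max principle, $\mathrm{rank}(A)\le n_C(\theta)$.

Finally, let $C_i$ be injective and let $\nu'$ be any barycenter. By Proposition
\ref{prop:optimality}, $\mu_i$ is the convolution of $\Ncal(0,\theta K_i)$ with
the image of $\nu'$ under $K_i$. This determines the characteristic functional
of $\nu'$ on the range of $K_i$. That range is dense, since $K_i$ is
self-adjoint and injective. Hence $\nu'=\Ncal(0,A)$.
\end{proof}

\section{Comparison with the Gaussian case}

We now prove Theorem \ref{thm:comparison}. The idea is to refine an optimal
reproduction by describing the tangential part of its error through a Gaussian
test channel. At first order this neither gains nor loses, because the
tangential error has variance exactly $\theta$. The gain at second order is
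proportional to the dimension.

\begin{proof}[Proof of Theorem \ref{thm:comparison}]
Assume that $\mu$ is centered, and let
\begin{equation*}
\varphi(\theta)=\min F=\min\{\E\|X-Y\|^2+2\theta I(X;Y):X\sim\mu\}.
\end{equation*}
This is a bounded concave function. Let $(X,Y)$ follow the optimal plan for
$\nu_\theta$, and put $R(\theta)=I(X;Y)$. Since $Y=\E[X|Y]$, we have
$D(\theta)=\E\|X-Y\|^2$. So $\varphi=D+2\theta R$, and $2R(\theta)$ is a
supergradient of $\varphi$ at $\theta$. It follows that $R$ is nonincreasing and
$D$ is nondecreasing. Together with \eqref{eq:V}, this proves
\eqref{eq:majorization}.

Let $\Pi_y$ be the projection onto $\ker(\theta I-\Sigma(y))$ and let
$W=\Pi_Y(X-Y)$. Given $Y$, the vector $W$ has mean zero and covariance
$\theta\Pi_Y$. Let $Z$ have conditional law $\Ncal(0,\Pi_Y)$ given $(X,Y)$. For
$0<t<1$ put
\begin{equation*}
Y'=Y+(1-t)W+\sqrt{t(1-t)\theta}\,Z .
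\end{equation*}
The error in each of the $k(Y)$ tangential directions now has variance
$t^2\theta+t(1-t)\theta=t\theta$, and the remaining error is unchanged. Using
Lemma \ref{lem:channel} conditionally on $Y$, we obtain
\begin{align*}
\E\|X-Y'\|^2&=D(\theta)-(1-t)\theta\,\kappa(\theta),\\
I(X;Y')&\le I(X;Y)+I(X;Y'|Y)\le R(\theta)+\frac{\kappa(\theta)}2\log\frac1t .
\end{align*}
Using $Y'$ as a competitor at the water level $t\theta$ gives
\begin{equation}
\label{eq:secondorder}
\varphi(t\theta)\le\varphi(\theta)-2R(\theta)(1-t)\theta
-\theta\,\kappa(\theta)\,(1-t+t\log t).
\end{equation}
The monotone function $R$ is differentiable at almost every $\theta$. At such a
point, as $t\uparrow1$,
\begin{equation*}
\varphi(t\theta)=\varphi(\theta)-2R(\theta)(1-t)\theta
+R'(\theta)(1-t)^2\theta^2+o((1-t)^2).
\end{equation*}
Since $1-t+t\log t\sim\frac12(1-t)^2$, comparison with \eqref{eq:secondorder}
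gives $\kappa(\theta)\le-2\theta R'(\theta)=D'(\theta)$. This is
\eqref{eq:equipartition}.

If $\mu=\Ncal(0,C)$, then $A=(C-\theta I)_+$ solves \eqref{eq:KKT}, and
$\Sigma(y)=2T(A)$ has eigenvalues $\min(\lambda_j,\theta)$. Hence $D=D_C$, and
$\kappa(\theta)=n_C(\theta)$ whenever $\theta$ is not an eigenvalue of $C$.

Conversely, suppose that $D=D_C$. Since $(\varphi/\theta)'=-D/\theta^2$ almost
everywhere and $\varphi$ is bounded,
\begin{equation}
\label{eq:phiGauss}
\varphi(\theta)=\theta\int_\theta^\infty\frac{D_C(s)}{s^2}\,ds
=D_C(\theta)+\theta\sum_{\lambda_j>\theta}\log\frac{\lambda_j}\theta .
\end{equation}
In an eigenbasis of $C$, let $t_j=\min(1,\theta/\lambda_j)$ and
$Y_j=(1-t_j)X_j+\sqrt{t_j(1-t_j)\lambda_j}\,Z_j$, with independent standard normal
$Z_j$. This channel has distortion $D_C(\theta)$. By Lemma \ref{lem:channel},
$I(X;Y)\le\frac12\sum_{\lambda_j>\theta}\log(\lambda_j/\theta)$, with equality
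only if $(X_j)_{\lambda_j>\theta}$ is Gaussian. By \eqref{eq:phiGauss}, equality
holds. Letting $\theta\to0$ shows that $\mu$ is Gaussian.
\end{proof}

{\bf Differences from the Gaussian case}. The following examples have $N=1$ and
rest on two observations. If a compact group of linear isometries preserves
$\mu$, then averaging a barycenter over the group gives an invariant
barycenter, by Theorem \ref{thm:existence}. If $\delta_0$ is a barycenter, then
$\mu=\rho_{1,0}$ is $\theta$-sub-Gaussian, by Lemma \ref{lem:contact}.

\begin{example}[\textbf{The order $r^2/\theta$ is attained}]
\label{ex:sphere}
Let $\mu$ be uniform on the sphere of radius $r$ in $\R^n$, with $n<r^2/\theta$.
Its covariance $(r^2/n)I$ exceeds $\theta I$, so a rotation invariant barycenter
is not $\delta_0$. Its support contains a sphere of dimension $n-1$.
\end{example}

\begin{example}[\textbf{Subspaces do not suffice}]
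\label{ex:phase}
Let $\chi\in L^2(\R/\mathbb Z)$ have mean zero and all other Fourier
coefficients nonzero. Let $\mu$ be the law of $\chi(\cdot+t)$ with $t$ uniform,
and let $\theta<\lambda_1$. A shift invariant barycenter $\nu$ then has a point
$y\ne0$ in its support. By uniqueness of the potentials, $f_1$ is constant
$\mu$-almost everywhere. So Lemma \ref{lem:contact} gives
\begin{equation*}
y=\int_0^1\chi(\cdot+t)\,q(t)\,dt,\qquad
q(t)\propto\exp(\la\chi(\cdot+t),y\ra/\theta).
\end{equation*}
If $y$ were a trigonometric polynomial, both $q$ and $\log q$ would be
nonconstant trigonometric polynomials. This is impossible, since the exponential
of a nonconstant Laurent polynomial has an essential singularity. Hence the
shifts of $y$ form a closed curve in the support of $\nu$ whose linear span is
infinite-dimensional.
\end{example}

\begin{example}[\textbf{The local dimension can be unbounded}]
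\label{ex:unbounded}
Let $\mu^{(j)}$ be the measure on $\R^2$ that spreads mass $j^{-6}$ uniformly on
the circle of radius $j^2$ and puts the rest at the origin. Its second moment is
$j^{-2}$ and its fourth moment is $j^2$. For large $j$ it is not
$\theta$-sub-Gaussian, so a rotation invariant barycenter $\nu^{(j)}$ has a
circle in its support. The products $\mu=\bigotimes_j\mu^{(j)}$ and
$\nu=\bigotimes_j\nu^{(j)}$ lie in $\Pcal_2(\ell^2)$. For independent blocks
$X_j$ we have $I(X;Y)\ge\sum_jI(X_j;Y_j)$, with equality for independent pairs.
So $\nu$ is a barycenter of $\mu$, and its support contains tori of every
dimension.
\end{example}

\section{Miscellaneous Technical Results}

We collect the known results used above. The first is the Donsker-Varadhan
inequality. Its second assertion follows by taking $\phi$ linear.

\begin{lemma}
\label{lem:entropy}
For probability measures $\rho,\rho'$ and $\phi\in L^1(\rho')$,
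$\int\phi\,d\rho'\le\KL(\rho'\|\rho)+\log\int e^\phi d\rho$. If $\rho$ is
$\tau^2$-sub-Gaussian and $\rho,\rho'$ have means $b,b'$, then
$\|b'-b\|^2\le2\tau^2\KL(\rho'\|\rho)$.
\end{lemma}

\begin{lemma}[\cite{CT,GSV}]
\label{lem:channel}
Let $W$ be a random vector in $\R^n$ with covariance $M$, and let
$U=\sqrt sW+Z$, where $s>0$ and $Z$ is an independent standard Gaussian vector.
Then
\begin{equation*}
I(W;U)\le\tfrac12\log\det(I+sM)\le\tfrac s2\Tr(M),\qquad
\frac{d}{ds}I(W;U)=\tfrac12\E\|W-\E[W|U]\|^2 .
\end{equation*}
The first inequality is an equality only if $W$ is Gaussian.
\end{lemma}

\begin{lemma}[{\cite[Theorems 7.4.1 and 9.1.1]{Vershynin}}]
\label{lem:gaussian}
There is an absolute constant $K$ such that the following holds for bounded
$\mathcal T\subset\R^m$ and standard Gaussian $Z\in\R^m$. If $\mathcal T$ is
$t$-separated, then
$t\sqrt{\log|\mathcal T|}\le K\,\E\sup_{v\in\mathcal T}\la Z,v\ra$. If $L_0$ is an
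$n\times m$ matrix with independent $\Ncal(0,1/n)$ entries, then
\begin{equation*}
\E\sup_{v\in\mathcal T}\big|\|L_0v\|-\|v\|\big|
\le\frac K{\sqrt n}\,\E\sup_{v\in\mathcal T}|\la Z,v\ra| .
\end{equation*}
\end{lemma}

\begin{lemma}[Richter-Tchakaloff, see \cite{BT}]
\label{lem:cubature}
Given a finite positive measure on a measurable space and $m$ integrable
functions, there is a positive measure consisting of at most $m$ atoms under
which these functions have the same integrals.
\end{lemma}

\begin{lemma}[Brascamp-Lieb]
\label{lem:BL}
Let $\rho=e^{-U}\Ncal(m,Q)$ be a probability measure on $\Hc$, with
$U:\Hc\to(-\infty,\infty]$ convex and lower semicontinuous. Then the covariance
operator of $\rho$ is at most $Q$.
\end{lemma}
\begin{proof}
In finite dimensions this is \cite[Theorem 5.1]{BL}. It therefore holds when $U$
is a maximum of finitely many continuous affine functions. A general $U$ is the
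increasing limit of such maxima $U_n$, with $U_1$ affine. Apply the result to the
normalizations of $e^{-U_n}\Ncal(m,Q)$ and use dominated convergence.
\end{proof}

\end{document}
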